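# NORMAL DRIFT ENCODES THE REWARD: THE OPTIMA OF DIFFUSION AND FLOW DPO ON A MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct preference optimization (DPO) is meant to reweight a generator's outputs, yet diffusion and flow models trained with it leave the pretrained data manifold. We prove that the loss itself requires this normal drift. For data on any compact smooth manifold and any smooth reward $r$, we determine the bounded local and global minimizers of the population loss at small noise level $\sigma$. To leading order, each one moves the denoised output in a normal direction only, by squared distance $(\sigma^2/\beta)(C-r(x))$, where $C\ge\max r$ and $\beta$ is the DPO coefficient. The model stores the reward in its distance from the manifold. Its Normal Fréchet Drift has order $\sigma^2$, compared with $O(\sigma^4)$ for the pretrained and the KL-optimal denoisers. For large $\beta$, we also find the sharp tradeoff between loss and drift, which holds for every model with a bounded update, however it was trained. KL and winner-regression penalties remove the leading-order drift exactly when their weights reach an explicit threshold. Adding one scalar output, discarded at sampling, lets a vanishing penalty remove the drift and recovers the KL-optimal denoiser up to $o(\sigma^2)$.

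## 1 INTRODUCTION

Diffusion-DPO (Wallace et al., 2024) and FlowDPO (Liu et al., 2025) fine-tune a generator on pairs of preferred and rejected samples. Both are derived from KL-regularized reward maximization, whose solution keeps the support of the pretrained distribution. The trained models leave that support (Han et al., 2026; Wang et al., 2026).

Anonymous (2027) measures the departure by *Normal Fréchet Drift* (NFD), the mean squared distance from outputs to the reference manifold. On Stable Diffusion 3.5 Medium, FlowDPO raises the estimated NFD from 0.028 to 0.105. A KL penalty lowers it to 0.064, and a winner-regression (RFT) penalty lowers it to 0.051. These measurements leave the cause open: *is normal drift an accident of training, or is it what the loss asks for?*

We show that the loss asks for it. DPO scores a sample by how much better the new model denoises it than the reference does. At low noise the reference is already nearly optimal, so the model can separate scores only by denoising worse samples less accurately. A tangential error interacts with the noise that the model cannot observe, and so produces a random score. A normal error lowers the score by a deterministic amount. The logistic loss penalizes randomness and therefore selects the normal error.

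Our contributions are:

1. **A law for normal drift.** Every bounded near-minimizer, and every bounded approximate second-order stationary point, has squared normal displacement proportional to a reward gap (Thm. 3). When the data lie in a proper affine subspace, an exact version holds at every noise level (Prop. 1).
2. **A sharp loss–drift tradeoff.** For large $\beta$, any reduction of the low-noise loss forces proportional NFD. No optimality assumption is needed (Thm. 4).
3. **Exact conditions for mitigation.** We determine the drift under KL and RFT penalties of any strength (Prop. 2), and prove that a scalar head removes its cause (Thm. 7).

## 2 RELATED WORK

**Preference optimization and drift.** Han et al. (2026) prove that a gradient step leaves the manifold *if* its endpoint displacement has a normal component, and argue informally that the loser term supplies one. Wang et al. (2026) attribute drift to the Euclidean metric in the loss. Fu et al. (2025) observe that winner and loser denoising errors both grow during training. Razin et al. (2025) study the related phenomenon of likelihood displacement in language models. We prove that drift must occur at the optimum and compute its size. We know of no earlier result that does either.

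**Generative-model evaluation.** Anonymous (2027) defines NFD and bounds the error of estimating it from a finite reference sample. We use its ideal version and ask which value a training objective produces.

**Geometry and optimization.** That a low-noise denoiser approximates projection onto the data manifold is well known (Permenter & Yuan, 2024; Stanczuk et al., 2024). We prove the estimates we need in App. A. In our analysis the normal displacement acts as a squared slack variable. Using second-order conditions for such variables to recover first-order conditions of a constrained problem is a classical idea; see Ding & Wright (2023). The scalar head is motivated by the value function in the sequential view of DPO (Rafailov et al., 2024).

## 3 NORMAL DRIFT AT THE DPO OPTIMUM

We fix a prompt and omit it from the notation. Let $\mathcal M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, of dimension $1\le m<d$. Let $P_0$ have a positive Lipschitz density on $\mathcal M$, and let $r:\mathcal M\to\mathbb R$ be smooth and nonconstant. A random output $Z$ has $\mathrm{NFD}=\mathbb E\,d_{\mathcal M}^2(Z)$.

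### 3.1 DEFINITION AND INTERPRETATION OF THE OBJECTIVE

Draw $X,X'$ independently from $P_0$. With $S(z)=1/(1+e^{-z})$, the sample $X$ wins with probability $S(r(X)-r(X'))$. The *win rate* of $x$ is
$$w(x)=\mathbb E\,S(r(x)-r(X')),\qquad 0<w_{\min}<\tfrac12 .$$
The model sees $Y=X+\sigma\xi$ and $Y'=X'+\sigma\xi'$, with independent standard Gaussian noises. Sec. 4.3 treats shared noise.

**Definition 1 (DPO objective).** Given a reference denoiser $D_0$, the score of a measurable denoiser $D:\mathbb R^d\to\mathbb R^d$ is
$$R=\frac{\beta}{\sigma^2}\Big(|D_0(Y)-X|^2-|D(Y)-X|^2\Big).$$
Write $R^w,R^l$ for the scores of the winner and loser. For $\gamma_K,\gamma_R\ge0$, set
$$L(D)=\underbrace{-\mathbb E\log S(R^w-R^l)}_{L_{\rm DPO}(D)}+\gamma_K\frac{\beta}{\sigma^2}\mathbb E|D(Y)-D_0(Y)|^2-\gamma_R\,\mathbb ER^w. \tag{1}$$

The second term is the quadratic KL penalty. Up to a constant, the third is the denoising loss on winners, which is the RFT penalty. Put $\gamma=\gamma_K+\gamma_R$.

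With noise prediction $(y-D(y))/\sigma$, $L_{\rm DPO}$ is the Diffusion-DPO loss at one noise level. For the flow $x_t=(1-t)X+t\xi$, take $\sigma=t/(1-t)$ and $D=x_t-tv$. The velocity residual is then $(X-D)/t$, so FlowDPO is the same loss with $\beta(1+\sigma)^2$ in place of $\beta$. Our constants are uniform over compact ranges of $\beta>0$, so both methods are covered. Training averages over noise levels, and these decouple for an unrestricted time-conditioned model.

Define the normalized update and the normalized residual by
$$u(y)=\frac{\sqrt\beta}{\sigma}\big(D(y)-D_0(y)\big),\qquad W=\frac{\sqrt\beta}{\sigma}\big(X-D_0(Y)\big).$$
Then
$$R=2\langle u(Y),W\rangle-|u(Y)|^2. \tag{2}$$
We also write $L(u)$ for $L(D)$. We call $D$ a *local minimizer* if $s=0$ is a local minimum of $s\mapsto L(u+sv)$ for every bounded measurable $v$.

**An exactly solvable case.** The following proposition needs neither a manifold nor small noise.

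**Proposition 1 (Drift at every noise level).** *Let $P_0$ be any compactly supported law whose affine hull $\mathcal A$ is not $\mathbb R^d$. Let $r$ be bounded, $D_0(y)=\mathbb E[X\mid Y=y]$, and $\gamma=0$. If $D$ is a local minimizer with bounded $u$, then its score minimizes the preference loss among all scores*
$$a(Y)+\langle b(Y),X-D_0(Y)\rangle,$$
*where $a,b$ are bounded and $b$ is parallel to $\mathcal A$. This convex problem does not involve $\beta$. Its solution $(a^*,b^*)$ is unique up to a constant in $a^*$, and for some $C$,*
$$\frac{\beta}{\sigma^2}\,d_{\mathcal A}^2(D(y))=C-a^*(y)-\frac{\sigma^2}{4\beta}|b^*(y)|^2\quad\text{a.e.}$$
*If $r(x)=\langle\theta,x\rangle$ with $\theta$ parallel to $\mathcal A$, these minimizers are exactly*
$$D(y)=D_0(y)+\frac{\sigma^2}{2\beta}\theta+\sigma\sqrt{\frac{C-r(D_0(y))}{\beta}}\;n(y), \tag{3}$$
*where $C\ge\max_{\operatorname{supp}P_0}r$ and $n(y)$ is a measurable unit vector orthogonal to $\mathcal A$.*

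In Eq. 3, the motion toward higher reward has order $1/\beta$, while the motion away from the data has order $1/\sqrt\beta$. App. B.2 gives the proof.

### 3.2 DRIFT PROFILES

Suppose the model could assign any deterministic score $-g(x)$ with $g\ge0$. Eq. 1 would then become
$$J(g)=\mathbb E\log\big(e^{-g(X)}+e^{-g(X')}\big)+\mathbb E[q(X)g(X)],\qquad q=\gamma_K+2(1+\gamma_R)w. \tag{4}$$
Fix any $\Lambda>r_{\max}-r_{\min}$. Let $J^*$ be the minimum of $J$ over $0\le g\le\Lambda$. We call the continuous minimizers *drift profiles* and denote their set by $\mathcal G$.

**Proposition 2 (Drift profiles).**

*(i) If $\gamma=0$, then $\mathcal G=\{C-r:\ r_{\max}\le C\le r_{\min}+\Lambda\}$.*

*(ii) If $\gamma>0$, there is exactly one profile $g_\gamma$. It is Lipschitz, is a nonincreasing function of $r$, and satisfies $0\le g_\gamma\le r_{\max}-r$. It vanishes identically if and only if*
$$\gamma_K+2\gamma_R\,w_{\min}\ \ge\ 1-2w_{\min}. \tag{5}$$

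App. B.3 gives the proof.

### 3.3 THE DRIFT LAW

**Reference and update.** Let $\tau$ be the reach of $\mathcal M$, let $\mathcal T=\{y:d_{\mathcal M}(y)\le\tau/2\}$, and let $\pi:\mathcal T\to\mathcal M$ be the nearest-point map. The reference need not be exact. We assume that $|D_0|$ is bounded by a fixed constant, and that for some Borel set $U\subset\mathcal T$ and some $\alpha\ge\sigma$,
$$|D_0(y)-\pi(y)|\le\sigma\alpha\ \text{ on }U,\qquad \mathbb P(Y\notin U)\le\sigma\alpha. \tag{6}$$
The *exact reference* $D_0(y)=\mathbb E[X\mid Y=y]$ satisfies Eq. 6 with $U=\mathcal T$ and $\alpha=O(\sigma)$, by Lemma 8. So does the exact denoiser of any other positive Lipschitz density on $\mathcal M$.

We study the class $\mathcal D=\{D:|u|^2\le\Lambda\}$. Since $\Lambda$ is arbitrary, this says that fine-tuning changes the predicted noise or velocity by a bounded amount. For $y\in U$, split $u(y)=u^\parallel+u^\perp$ into tangent and normal parts at $\pi(y)$. The normalized drift is
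$$N_D(y)=\frac{\beta}{\sigma^2}\,d_{\mathcal M}^2(D(y)).$$

**Stability.** We call $D$ *$\varepsilon$-stable* if, for every bounded measurable $v$ vanishing outside $U$,
$$\Big|\tfrac{d}{ds}L(u+sv)\big|_{s=0}\Big|\le\varepsilon\,\mathbb E|v(Y)|,\qquad \tfrac{d^2}{ds^2}L(u+sv)\big|_{s=0}\ge-\varepsilon\,\mathbb E|v(Y)|^2 .$$
Every local minimizer is $0$-stable.

**Theorem 3 (Normal drift law).** *Let $\kappa=1/(4m+4)$. There are constants $K,\eta_0>0$, independent of $\sigma,\alpha,\varepsilon$, with the following property. Let $D\in\mathcal D$ and $\alpha+\varepsilon\le\eta_0$, and consider the inequality*
$$\big|N_D(y)-g(\pi(y))\big|+|u^\parallel(y)|\ \le\ K(\alpha+\varepsilon)^\kappa. \tag{7}$$

*(a) If $D$ is $\varepsilon$-stable, then some $g\in\mathcal G$ satisfies Eq. 7 for Lebesgue-almost every $y\in U$.*

*(b) If $L(D)\le\inf_{\mathcal D}L+\varepsilon$, then some $g\in\mathcal G$ satisfies Eq. 7 on $U\setminus A$, where $\mathbb P(Y\in A)\le\sqrt\varepsilon$.*

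*(c) Conversely, let $g\in\mathcal G$ and let $n$ be a Borel unit normal field on $\mathcal M$. The denoiser $D_g$ with $u=(\sqrt g\,n)\circ\pi$ on $U$ and $u=0$ elsewhere is $K\alpha$-stable, and $L(D_g)\le\inf_{\mathcal D}L+K\alpha$.*

Apps. B.4 and B.5 give the proof. For plain DPO, the theorem says that
$$d_{\mathcal M}^2(D(y))=\frac{\sigma^2}{\beta}\Big(C-r(\pi(y))+o(1)\Big),\qquad C\ge r_{\max}, \tag{8}$$
as $\alpha+\varepsilon\to0$. Up to a constant, the reward can be read off from the drift. The leading-order loss does not depend on $C$, so it also permits drift on the best samples.

**How drift begins.** At the pretrained model, the loss gradient on $U$ is only $O(\alpha)$. The second derivative along a normal field $v$ is $2\mathbb E[(q(\pi(Y))-1+O(\alpha))|v(Y)|^2]$, by Eq. 13. For plain DPO it is negative wherever the win rate is below one half by more than $O(\alpha)$. Low-noise drift thus starts as a second-order instability, which a first-order criterion does not detect.

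### 3.4 THE TRADEOFF BETWEEN LOSS AND DRIFT

The next result applies to any checkpoint in $\mathcal D$. Let $\mathcal N(D)=\mathbb E[N_D(Y);Y\in U]$, which is at most $\beta/\sigma^2$ times the NFD of $D(Y)$. Let $J^*_\lambda$ be the value of $J^*$ for $(\gamma_K,\gamma_R)=(\lambda,0)$.

**Theorem 4 (Loss–drift tradeoff).** *There is $K_*=K_*(\mathcal M,P_0,r)$ such that, if $\beta\ge K_*(1+\Lambda)$ and $\alpha$ is small enough, then uniformly in $\lambda\in[0,1]$,*
$$\inf_{D\in\mathcal D}\big\{L_{\rm DPO}(D)+\lambda\,\mathcal N(D)\big\}=J^*_\lambda+O(\alpha).$$
*In particular, every $D\in\mathcal D$ satisfies*
$$\log2-L_{\rm DPO}(D)\ \le\ (1-2w_{\min})\,\mathcal N(D)+O(\alpha), \tag{9}$$
*and the coefficient $1-2w_{\min}$ cannot be lowered.*

The pretrained model has loss $\log 2$. In this regime, a model whose outputs stay on the manifold cannot improve on it by more than $O(\alpha)$. App. B.6 gives the proof.

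## 4 CONSEQUENCES FOR POST-TRAINING METHODS

### 4.1 DRIFT OF THE SAMPLER

Thm. 3(a) holds almost everywhere on $U$, so it applies to the sampler's own inputs as well as to training inputs. Suppose the last sampling step returns $D(\tilde Y)$, where $D\in\mathcal D$ is $\varepsilon$-stable and $\tilde Y$ has any density supported in $U$. Integrating Eq. 7 gives
$$\mathrm{NFD}=\frac{\sigma^2}{\beta}\Big(\mathbb E\,g(\pi(\tilde Y))+O\big((\alpha+\varepsilon)^\kappa\big)\Big).$$
The exact reference has NFD $O(\sigma^4)$ on the same inputs. In continuous time, the normal displacements accumulate across noise levels.

**Corollary 5 (Accumulated drift).** *Take the exact reference. Suppose $u(y,\sigma)$ is continuous on $\mathcal T\times[0,\sigma_0]$, and that the denoisers $D_\sigma\in\mathcal D$ are $o(1)$-stable as $\sigma\to0$. Then there is $g\in\mathcal G$ such that every solution of $dy/d\sigma=(y-D_\sigma(y))/\sigma$ that stays in $\mathcal T$ converges to a point $x_0\in\mathcal M$, with*
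$$d_{\mathcal M}(y_\sigma)=\Big(\sqrt{g(x_0)/\beta}+o(1)\Big)\,\sigma\log(1/\sigma).$$

Training inputs satisfy $d_{\mathcal M}(Y)\le\sigma|\xi|$. Wherever $g(x_0)>0$, the sampler therefore runs an unbounded number of noise widths away from the manifold. App. B.7 gives the proof.

### 4.2 KL AND RFT PENALTIES

By Prop. 2 and Thm. 3, either penalty reduces the drift profile to at most $r_{\max}-r$. Drift of order $\sigma^2$ remains until Eq. 5 holds. A KL penalty alone needs $\gamma_K\ge1-2w_{\min}$, so $\gamma_K=1$ suffices for every reward. An RFT penalty alone needs $\gamma_R\ge1/(2w_{\min})-1$, which diverges as the worst samples become sure to lose.

### 4.3 ROBUSTNESS TO SHARED NOISE

Implementations often use one noise draw for both samples of a pair. The law survives, with a constant that may depend on that draw.

**Proposition 6 (Shared noise).** *Let $\xi'=\xi$ and $\gamma=0$. Along a sequence with $\alpha\to0$, suppose $D\in\mathcal D$ and $L(D)-\inf_{\mathcal D}L\to0$. Then there are functions $C_\sigma\ge r_{\max}$ such that, in probability,*
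$$u^\parallel(Y)\to0,\qquad N_D(Y)-\big(C_\sigma(\xi)-r(X)\big)\to0.$$

App. B.8 gives the proof.

### 4.4 REMOVING THE CAUSE

The model uses normal displacement to store one scalar per input. We can give it another place to store that scalar. Add a head $a:\mathbb R^d\to\mathbb R$ to the score, keep a vanishing KL penalty, and discard $a$ after training:
$$L_{\rm head}(D,a)=-\mathbb E\log S\big(R^w+a(Y^w)-R^l-a(Y^l)\big)+\sigma\,\mathbb E|u(Y)|^2 .$$
Let $D^\star$ be the exact denoiser of the law proportional to $e^{r/(2\beta)}P_0$. This law maximizes $\mathbb E_Pr-2\beta\,\mathrm{KL}(P\|P_0)$.

**Theorem 7 (A scalar head removes the drift).** *Take the exact reference. Suppose $(D,a)$ is within $o(\sigma^3)$ of the infimum of $L_{\rm head}$ over bounded measurable $(u,a)$. Then, as $\sigma\to0$,*
$$\mathbb E|D(Y)-D^\star(Y)|^2=o(\sigma^4),\qquad \mathbb E\,d^2_{\mathcal M}(D(Y))=O(\sigma^4).$$

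The first bound is finer than the intended update $D^\star-D_0\approx\sigma^2\nabla r/(2\beta)$, so that update is recovered. The head is essential. Without it, a local minimizer in $\mathcal D$ is $O(\sigma)$-stable for plain DPO and obeys Eq. 8. App. B.9 gives the proof.

## 5 DISCUSSION AND CONCLUSION

At low noise, diffusion and flow DPO fit preferences by moving off the data manifold, and NFD measures the reward gap that the fit has stored. This is consistent with the large drift reported for FlowDPO, its partial reduction by penalties, and the growth of winner errors during training.

Our results concern the population loss and distances in the space where the model is trained. They do not predict numerical NFD values in an encoder's feature space. Apart from Prop. 1, they assume an exact manifold and small noise. With an exact reference and a bounded update, the absolute drift tends to zero with the final noise level, although its ratio to the pretrained drift diverges. Thm. 3 concerns stationarity in function space, whereas Thm. 4 also covers restricted networks. Thm. 7 makes no claim about high noise levels. We have not optimized the exponent $\kappa$.

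## AI USE STATEMENT

This paper and its proofs were written by an AI system.

## REPRODUCIBILITY STATEMENT

Apps. A and B contain all proofs. We ran no experiments. The empirical figures in Sec. 1 are from Anonymous (2027).

## REFERENCES

Anonymous. Normal Fréchet Drift: Measuring post-training departure from pretrained reference manifold. Under review at ICLR, 2027.

Lijun Ding and Stephen J. Wright. On squared-variable formulations. arXiv:2310.01784, 2023.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

Minghao Fu, Guo-Hua Wang, Tianyu Cui, Qing-Guo Chen, Zhao Xu, Weihua Luo, and Kaifu Zhang. Diffusion-SDPO: Safeguarded direct preference optimization for diffusion models. arXiv:2511.03317, 2025.

Yansen Han, Shengyi Liao, Yuanxing Zhang, Pengfei Wan, and Tao Lin. Manifold drift in flow preference optimization: A root cause of reward hacking. arXiv:2608.20011, 2026.

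Jie Liu et al. Improving video generation with human feedback. arXiv:2501.13918, 2025.

Frank Permenter and Chenyang Yuan. Interpreting and improving diffusion models from an optimization perspective. In *ICML*, 2024.

Rafael Rafailov, Joey Hejna, Ryan Park, and Chelsea Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. In *COLM*, 2024.

Noam Razin, Sadhika Malladi, Adithya Bhaskar, Danqi Chen, Sanjeev Arora, and Boris Hanin. Unintentional unalignment: Likelihood displacement in direct preference optimization. In *ICLR*, 2025.

Jan Pawel Stanczuk, Georgios Batzolis, Teo Deveney, and Carola-Bibiane Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. In *ICML*, 2024.

Bram Wallace et al. Diffusion model alignment using direct preference optimization. In *CVPR*, 2024.

Lei Wang, Zhen Wang, Yuexiang Xie, and Yaliang Li. Geometry-aware preference optimization for text-to-image diffusion models. arXiv:2610.04980, 2026.

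## A NOTATION AND GEOMETRIC PRELIMINARIES

### A.1 NOTATION

We write $\mathbb E_y$ and $\mathbb P_y$ for conditioning on $Y=y$. For $y\in\mathcal T$, put $x=\pi(y)$ and $V=X-x$, and let $\Pi_x$ be the projector onto $T_x\mathcal M$. A prime marks a quantity computed from $(X',Y')$. The symbol $O_2(\alpha)$ denotes a random variable whose $L^2(\mathbb P_y)$ norm is $O(\alpha)$, uniformly in $y$.

Unless stated otherwise, constants $c,K>0$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $\mathcal M,P_0,r,\beta,\Lambda,\gamma_K,\gamma_R$ and the bound on $|D_0|$. The noise level is small throughout, except in Apps. B.1 and B.2.

We use $H(z)=\sqrt{1+z^2}-1$. This function is even, convex and 1-Lipschitz, and $H(z)\ge z^2/(2+|z|)$.

### A.2 GEOMETRIC PRELIMINARIES

We use the following facts about reach (Federer, 1959, Thms. 4.8 and 4.18). The map $\pi$ is Lipschitz on $\mathcal T$, the vector $y-\pi(y)$ is normal at $\pi(y)$, and
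$$|(I-\Pi_x)(z-x)|\le|z-x|^2/(2\tau)\qquad(x,z\in\mathcal M). \tag{10}$$
Since $\mathcal M$ is smooth, so is $\pi$. Its derivative $D\pi(y)$ annihilates the normal space at $\pi(y)$, and $D\pi(x)=\Pi_x$ for $x\in\mathcal M$.

**Lemma 8 (Low-noise posterior).** *Uniformly over $y\in\mathcal T$:*

*(a) $\mathbb E_y|V|^k\lesssim\sigma^k$ for $1\le k\le4$.*

*(b) $|\mathbb E_yV|\lesssim\sigma^2$ and $\|\mathbb E_yVV^\top-\sigma^2\Pi_x\|\lesssim\sigma^2(\sigma+d_{\mathcal M}(y))$.*

*(c) For each $z\in\mathbb R$ there is $c(z)>0$ such that, for small $\sigma$ and all unit vectors $h\in T_x\mathcal M$, we have $\mathbb P_y(\langle h,V\rangle/\sigma\in[z,z+1])\ge c(z)$.*

*The constants depend only on $\mathcal M$ and $P_0$, and on $z$ in (c).*

*Proof.* The posterior has density proportional to $e^{-Q/(2\sigma^2)}$ with respect to $P_0$, where $Q=|V|^2-2\langle y-x,V\rangle$. Eq. 10 and $|y-x|\le\tau/2$ give $\frac12|V|^2\le Q\le\frac32|V|^2$.

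By compactness, a neighborhood of $x$ in $\mathcal M$ of fixed size is a graph $V=v+\varphi(v)$ over a ball in $T_x\mathcal M$. Here $\varphi$ is normal, $\varphi(0)=0$, $D\varphi(0)=0$, and the derivatives of $\varphi$ up to order three are uniformly bounded. The rest of $\mathcal M$ has weight $O(e^{-c/\sigma^2})$.

In the coordinate $v$, the unnormalized density is $\omega(v)=\tilde p(v)e^{-Q(v)/(2\sigma^2)}$, where $\tilde p$ is uniformly Lipschitz and bounded above and below. Hence
$$c\,e^{-K|v|^2/\sigma^2}\le\omega(v)\le Ke^{-|v|^2/(4\sigma^2)}.$$
The normalizer has order $\sigma^m$, and (a) and (c) follow by substituting $v=\sigma\zeta$.

Since $Q(v)=|v|^2+|\varphi(v)|^2-2\langle y-x,\varphi(v)\rangle$, we have $Q(v)-Q(-v)=O(|v|^3)$ and $Q(v)-|v|^2=O(|v|^4+d_{\mathcal M}(y)|v|^2)$. Therefore
$$|\omega(v)-\omega(-v)|\lesssim\Big(|v|+\frac{|v|^3}{\sigma^2}\Big)e^{-|v|^2/(4\sigma^2)},$$
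$$\big|\omega(v)-\tilde p(0)e^{-|v|^2/(2\sigma^2)}\big|\lesssim\Big(|v|+\frac{|v|^4+d_{\mathcal M}(y)|v|^2}{\sigma^2}\Big)e^{-|v|^2/(4\sigma^2)}.$$
Integrate the first bound against $|v|$, and the second against $1$ and $|v|^2$. This proves (b) for $\Pi_xV$. The normal part of $V$ is controlled by Eq. 10 and (a). □

**Lemma 9 (Local form of the score).** *Let $D\in\mathcal D$ and $y\in U$. Let $f:\mathcal M\to\mathbb R$ have Lipschitz constant $O(1)$, and put $\Theta=\sqrt\beta\langle u^\parallel,V\rangle/\sigma$.*

*(a) We have*
$$W=\sqrt\beta\,\Pi_xV/\sigma+O_2(\alpha),\qquad R=-|u|^2+2\Theta+O_2(\alpha),\qquad f(X)=f(x)+O_2(\alpha).$$
*Moreover, $|\mathbb E_yW|+|\mathbb E_y\Theta|\lesssim\alpha$ and $\Theta=O_2(|u^\parallel|)$.*

*(b) For a constant $c_1=c_1(\mathcal M,P_0)>0$,*
$$\mathbb E_y|R+f(X)|\ge\max\Big\{\big||u|^2-f(x)\big|,\ c_1\sqrt\beta\,|u^\parallel|\Big\}-O(\alpha).$$

*(c) $N_D(y)=|u^\perp|^2+O(\alpha)$.*

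*(d) $\mathbb E[1+|R|;\,Y\notin U]\lesssim\alpha$ and $\mathbb E|R|\lesssim1$.*

*Proof.* (a) The remainder in $W$ is $\sqrt\beta\,((I-\Pi_x)V+x-D_0(y))/\sigma$. It is $O_2(\alpha)$ by Eqs. 6 and 10 and Lemma 8(a). The other claims follow from Eq. 2, Lemma 8(a,b), and $\sigma\le\alpha$.

(b) Put $a_0=f(x)-|u|^2$, so that $R+f(X)=a_0+2\Theta+O_2(\alpha)$. Taking the mean gives the first bound. By Lemma 8(c), each of the events $\pm\Theta\ge\sqrt\beta|u^\parallel|$ has probability at least some $c_1>0$. On one of them, $|a_0+2\Theta|\ge2\sqrt\beta|u^\parallel|$. This gives the second bound.

(c) For small $z$, we have $d_{\mathcal M}(x+z)=|(I-\Pi_x)z|+O(|z|^2)$. For the upper bound, use the point $x+\Pi_xz+\varphi(\Pi_xz)$. For the lower bound, apply Eq. 10 to a nearest point, which lies within $2|z|$ of $x$. Now take $z=D(y)-x=\sigma u/\sqrt\beta+O(\sigma\alpha)$.

(d) Everywhere $|R|\lesssim1/\sigma$, so Eq. 6 gives the first claim. The second then follows from (a). □

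## B THEORETICAL RESULTS AND PROOFS

### B.1 VARIATIONS OF THE LOSS

Let $F(s,s')=\log(e^s+e^{s'})$. Since $-\log S(R^w-R^l)=F(R,R')-R^w$ and $\mathbb ER^w=2\mathbb E[w(X)R]$,
$$L=\mathbb EF(R,R')-\mathbb E[q(X)R]+\gamma_K\,\mathbb E[R+|u|^2]. \tag{11}$$
The function $F$ is convex, and strictly convex along every direction not parallel to $(1,1)$. Define
$$G(s)=2\,\mathbb ES(s-R'),\qquad \nu(y)=\mathbb E_y[q(X)-G(R)],$$
$$\Gamma(y)=\mathbb E_y\big[(G(R)-q(X)+\gamma_K)W\big]+\nu(y)u(y).$$
Along $u+sv$, Eq. 2 gives $\dot R=2\langle v,W-u\rangle$ and $\ddot R=-2|v|^2$. These quantities are bounded at fixed $\sigma$, so we may differentiate Eq. 11 under the expectation:
$$\dot L=2\,\mathbb E\langle v(Y),\Gamma(Y)\rangle, \tag{12}$$
$$\ddot L=\mathbb E\big[S'(R-R')(\dot R-\dot R')^2\big]+2\,\mathbb E[\nu|v|^2]. \tag{13}$$
Because $0\le S'\le\frac14$ and $\mathbb E(\dot R-\dot R')^2\le2\mathbb E\dot R^2$,
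$$2\,\mathbb E[\nu|v|^2]\ \le\ \ddot L\ \le\ 2\,\mathbb E\big[\langle v,W-u\rangle^2+\nu|v|^2\big]. \tag{14}$$
The variable $Y$ has a positive density, so its null sets are the Lebesgue null sets.

### B.2 PROOF OF PROPOSITION 1

In this proof, $\parallel$ and $\perp$ refer to $\mathcal A$. The residual $W$ is parallel to $\mathcal A$. At a local minimizer, Eq. 12 gives $\Gamma=0$, and hence $\nu u^\perp=0$ almost everywhere.

Fix a unit vector $n\perp\mathcal A$ and take $v=n1_A$ in Eq. 14, for arbitrary Borel $A$. This gives $\langle n,u\rangle^2+\nu\ge0$ almost everywhere. So $\nu=0$ where $u^\perp\neq0$, and $\nu\ge0$ elsewhere. But $\mathbb E\nu=2\mathbb Ew-\mathbb EG(R)=1-1=0$. Thus $\nu=0$ almost everywhere, and
$$\mathbb E_y[G(R)-2w(X)]=0,\qquad\mathbb E_y[(G(R)-2w(X))W]=0.$$

These are the first-order conditions of the convex problem in $(a,b)$. By Eq. 2, the score has $a=-|u|^2$ and $b=2\sqrt\beta\,u^\parallel/\sigma$, so this pair is optimal.

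By strict convexity, two optimal scores differ by a constant. Each posterior is equivalent to $P_0$, whose support spans $\mathcal A$. The two solutions therefore have the same $b$, and their functions $a$ differ by that constant. The distance formula is now the identity $|u^\perp|^2=|u|^2-|u^\parallel|^2$.

For linear $r$, the pair $a=r(D_0)$, $b=\theta$ gives the score $r(X)$, which is optimal among all scores. This yields Eq. 3 after a constant is absorbed into $C$. The square root is defined almost everywhere exactly when $C\ge\sup_yr(D_0(y))$. Taking $y=s\theta$ with $s\to\infty$ shows that this supremum is $\max_{\operatorname{supp}P_0}r$. Conversely, every denoiser in Eq. 3 has score $r(X)$ plus a constant, so it is a global minimizer. □

### B.3 PROOF OF PROPOSITION 2

The functional $J$ is convex and continuous on a weakly compact subset of $L^2(P_0)$, so it has a minimizer $g$. By strict convexity, any two minimizers differ by a constant. Since $\mathbb Eq=1+\gamma$, we have $J(g+c)=J(g)+\gamma c$. The minimizer is therefore unique when $\gamma>0$.

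Put $G_g(s)=2\mathbb ES(s+g(X'))$. The gradient of $J$ at $g$ is
$$\mu(x)=q(x)-G_g(-g(x)).$$
The first-order conditions say that, for almost every $x$, the value $g(x)$ minimizes
$$s\mapsto2\mathbb EF(-s,-g(X'))+q(x)s\quad\text{over }[0,\Lambda].$$
This function has second derivative at least $2S'(\Lambda)$. Its minimizer is thus a nonincreasing, $1/(2S'(\Lambda))$-Lipschitz function of $q(x)$. We use this continuous version of $g$, for which the first-order conditions hold at every $x$. Note that $q$ is an increasing Lipschitz function of $r$.

If $\gamma=0$, then $g=r_{\max}-r$ has $\mu=0$. The minimizers are its feasible translates, which proves (i).

If $\gamma>0$, let $x_0$ maximize $g+r$. Then $g(x')-g(x_0)\le r(x_0)-r(x')$ for all $x'$, so
$$G_g(-g(x_0))\le2w(x_0)<q(x_0).$$
Hence $\mu(x_0)>0$ and $g(x_0)=0$. It follows that $g\le r_{\max}-r<\Lambda$. Finally, the gradient at $g=0$ is $q-1$. So $g=0$ is optimal exactly when $q\ge1$ everywhere, which is Eq. 5. □

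In both cases, every $g\in\mathcal G$ satisfies
$$\mu\ge0,\qquad\mu g=0,\qquad\mathbb E\mu(X)=\gamma. \tag{15}$$
The Lipschitz constants of $g$ and $\mu$ stay bounded when $\gamma$ does.

### B.4 EXCESS LOSS AND THE DRIFT PROFILE

Fix $g\in\mathcal G$. Put $e=R+g(X)$, $\bar e=\mathbb Ee$, and $p=S(g(X')-g(X))$. Define
$$\Psi(z)=\log\big(1-p+p\exp z\big)-pz.$$
This function is 1-Lipschitz and at most $z^2/8$. Since $|g(X')-g(X)|\le r_{\max}-r_{\min}$, we also have $\Psi\ge c_2H$, where $c_2>0$ depends only on $r$. Direct calculation gives
$$F(R,R')-F(-g(X),-g(X'))=\Psi(e-e')+pe+(1-p)e'.$$
Take expectations and use Eqs. 11 and 15:
$$L(D)-J^*=\mathbb E\Psi(e-e')+\mathbb E\,t_D(Y),\qquad t_D(y)=\mathbb E_y\big[-\mu(X)R+\gamma_K(R+|u|^2)\big]. \tag{16}$$

When $\gamma=0$, we have $t_D=0$, and $p$ is the probability that $X$ wins. Eq. 16 then follows by averaging over the label alone. In that case it holds for any integrable score and any coupling of $\xi$ and $\xi'$.

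By Lemma 9(a), $t_D(y)=\mu(x)|u|^2+O(\alpha)$ on $U$. Lemma 9(d) and Jensen's inequality over $e'$ now give, for every $D\in\mathcal D$,
$$L(D)-J^*\ \ge\ c_2\,\mathbb EH(e-\bar e)+\mathbb E[\mu(\pi(Y))|u|^2;Y\in U]-O(\alpha). \tag{17}$$
For $D_g$, Lemma 9(a) and Eq. 15 give $e=O_2(\alpha)$ and $t_{D_g}=O(\alpha)$ on $U$. Therefore
$$L(D_g)=J^*+O(\alpha),\qquad\inf_{\mathcal D}L=J^*+O(\alpha). \tag{18}$$

**Lemma 10 (Identifying the profile).** *If $D\in\mathcal D$ and $L(D)\le J^*+\delta$ with $\alpha\le\delta\le1$, then some $g\in\mathcal G$ satisfies $\mathbb E|R+g(X)|\lesssim\delta^{2\kappa}$.*

*Proof.* Start from any $g\in\mathcal G$. Eq. 17 and Jensen's inequality give $\mathbb E|e-\bar e|\lesssim\sqrt\delta$.

Suppose $\gamma>0$. By Eq. 15 and Lemma 9,
$$-\mathbb E[\mu(X)e]=\mathbb E[\mu(\pi(Y))|u|^2;Y\in U]+O(\alpha),$$
which is $O(\delta)$ by Eq. 17. Also $\mathbb E[\mu(X)e]=\gamma\bar e+O(\sqrt\delta)$. So $|\bar e|\lesssim\sqrt\delta$, and the claim follows.

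Suppose $\gamma=0$. Then $f=g-\bar e$ equals $C-r$ for some constant $C$, and $C=O(1)$ by Lemma 9(d). Lemma 9(b) gives
$$\mathbb E\big[\,\big||u|^2-f(\pi(Y))\big|;\,Y\in U\big]\lesssim\sqrt\delta.$$
Since $0\le|u|^2\le\Lambda$, Lemma 9(a,d) shows that the bounded Lipschitz function $\operatorname{dist}(f,[0,\Lambda])$ has $P_0$-mean $O(\sqrt\delta)$. Let $\Delta$ be its maximum. It is at least $\Delta/2$ on a ball of radius $c\Delta$, whose mass is at least $c'\Delta^m$. Thus $\Delta^{m+1}\lesssim\sqrt\delta$, that is, $\Delta\lesssim\delta^{2\kappa}$. Moving $C$ by at most $\Delta$ puts it in $[r_{\max},r_{\min}+\Lambda]$, which gives the required profile. □

### B.5 PROOF OF THEOREM 3

Put $\eta=\alpha+\varepsilon$.

**Part (a).** Test Eq. 12 with arbitrary $v$, and test Eq. 14 with $v=(n\circ\pi)1_A$, where $n$ is a Borel unit normal field and $A\subset U$. Stability gives, for almost every $y\in U$,
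$$|\Gamma(y)|\le\varepsilon,\qquad\mathbb E_y\langle n(x),W-u\rangle^2+\nu(y)\ge-\varepsilon. \tag{19}$$
The function $G$ is increasing, bounded and Lipschitz. Since $\mathbb E|R'|\lesssim1$, its derivative is bounded below on each fixed bounded interval.

*Step 1: $\nu$ is almost nonnegative.* The normal part of $W$ is $O_2(\alpha)$. Eq. 19 therefore gives
$$|\nu|\,|u^\perp|\lesssim\eta,\qquad\nu\ge-2|u^\perp|^2-K\eta.$$
If $\nu\le-2K\eta$, the second inequality gives $|u^\perp|^2\ge|\nu|/4$. The first then gives $|\nu|^{3/2}\lesssim\eta$. In all cases,
$$\nu\ge-K'\eta^{2/3}. \tag{20}$$

*Step 2: the tangential update is small.* Take the inner product of $\Gamma$ with $u^\parallel$. By Lemma 9(a),
$$\operatorname{Cov}_y\big(G(-|u|^2+2\Theta),\,\Theta\big)+\nu|u^\parallel|^2=O(\eta).$$
With $\tilde\Theta$ an independent copy of $\Theta$, the covariance equals
$$\tfrac12\,\mathbb E_y\Big[\big(G(-|u|^2+2\Theta)-G(-|u|^2+2\tilde\Theta)\big)(\Theta-\tilde\Theta)\Big].$$
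The integrand is nonnegative. By Lemma 8(c), with probability bounded below, $\Theta\in\sqrt\beta|u^\parallel|\,[1,2]$ and $\tilde\Theta\in\sqrt\beta|u^\parallel|\,[-2,-1]$. On this event the arguments of $G$ are bounded. The covariance is therefore at least $c|u^\parallel|^2$.

For small $\eta$, Eq. 20 gives $\nu\ge-c/2$, so $|u^\parallel|^2\lesssim\eta$. Since $\nu$ and $u$ are bounded, Step 1 then yields
$$|u^\parallel|\lesssim\sqrt\eta,\qquad|\nu|\,|u|^2\lesssim\eta,\qquad R=-|u|^2+O_2(\sqrt\eta). \tag{21}$$

*Step 3: $D$ is nearly globally optimal.* For any $g\in\mathcal G$, convexity of $F$ and Eq. 11 give
$$L(D)-J^*\le\mathbb E\big[(G(R)-q(X))(R+g(X))\big]+\gamma_K\mathbb E[R+|u|^2].$$
By Eq. 21 and Lemma 9, the right side equals
$$\mathbb E\big[\nu\cdot(|u|^2-g(\pi(Y)));\,Y\in U\big]+O(\sqrt\eta).$$
Eqs. 20 and 21 bound this above by $K\sqrt\eta$. Lemma 10 now provides $g\in\mathcal G$ with $\mathbb E|R+g(X)|\lesssim\eta^\kappa$. For this profile, $\sup|G-G_g|\lesssim\eta^\kappa$.

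*Step 4: the pointwise law.* Write $s=|u(y)|^2$. By Eq. 21 and Step 3,
$$\nu(y)=\mu(x)+G_g(-g(x))-G_g(-s)+O(\eta^\kappa).$$
The derivative of $G_g$ is bounded below on $[-\Lambda,0]$.

If $s<g(x)$, then $g(x)>0$, so $\mu(x)=0$ and $\nu\le-c(g(x)-s)+K\eta^\kappa$. Eq. 20 gives $g(x)-s\lesssim\eta^\kappa$.

If $s>g(x)$, then $\nu\ge c(s-g(x))-K\eta^\kappa$. Either $s-g(x)\le2K\eta^\kappa/c$, or $\nu\ge c(s-g(x))/2$. In the latter case, $(s-g(x))^2\lesssim\nu s\lesssim\eta$ by Eq. 21.

Thus $|s-g(x)|\lesssim\eta^\kappa$. Eq. 21 and Lemma 9(c) give Eq. 7.

**Part (b).** By Eq. 18 and Lemma 10, we can choose $g\in\mathcal G$ with $\mathbb E|e|\lesssim\eta^{2\kappa}$. For a constant $K_1$ to be fixed, let
$$A=\{y\in U:\mathbb E_y|e|>K_1\eta^\kappa\},\qquad p_A=\mathbb P(Y\in A).$$
On $U\setminus A$, Lemma 9(b,c) gives Eq. 7. It remains to bound $p_A$.

Let $\tilde D\in\mathcal D$ equal $D_g$ on $A$ and $D$ elsewhere, and let $\tilde e$ be its error. Then $\mathbb E_y|\tilde e|\lesssim\alpha$ on $A$, and $\mathbb E|\tilde e|\lesssim\eta^{2\kappa}$.

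The two $\Psi$ terms in Eq. 16 agree outside the event $E=\{Y\in A\text{ or }Y'\in A\}$. Since $\Psi\ge0$ and $\Psi(e-e')\ge c_2H(e)-|e'|$, independence and Jensen's inequality give
$$\mathbb E[\Psi(e-e');E]\ge\mathbb E[\Psi(e-e');Y\in A]\ge p_A\big(c_2H(K_1\eta^\kappa)-K\eta^{2\kappa}\big).$$
On the other hand,
$$\mathbb E[\Psi(\tilde e-\tilde e');E]\le2\,\mathbb E[|\tilde e|+|\tilde e'|;Y\in A]\lesssim p_A\eta^{2\kappa}.$$
Also $t_D-t_{\tilde D}\ge-K\alpha$ on $A$, and the two agree elsewhere. Hence
$$\varepsilon\ge L(D)-L(\tilde D)\ge p_A\big(c_2H(K_1\eta^\kappa)-K'\eta^{2\kappa}\big),$$
where $K'$ does not depend on $K_1$.

Choose $K_1$ with $c_2K_1^2/3\ge K'+1$, and then $\eta_0\le1$ with $K_1\eta_0^\kappa\le1$. The bracket is at least $\eta^{2\kappa}$. Therefore $p_A\le\varepsilon/\eta^{2\kappa}\le\sqrt\varepsilon$.

**Part (c).** Near-optimality is Eq. 18. For $D_g$ we have $\sup|G-G_g|\lesssim\alpha$. On $U$, this gives $G(R)=G_g(-g(x))+O_2(\alpha)$ and $\nu=\mu(x)+O(\alpha)$. Since $|\mathbb E_yW|\lesssim\alpha$ and $\mu\sqrt g=0$, we obtain $|\Gamma|\lesssim\alpha$. Eq. 12 and the lower bound in Eq. 14 prove stability. □

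### B.6 PROOF OF THEOREM 4

Let $L_\lambda$ be the loss with $(\gamma_K,\gamma_R)=(\lambda,0)$. Eqs. 17 and 18 hold uniformly for $\lambda\in[0,1]$. By Lemma 9(c,d),
$$L_{\rm DPO}(D)+\lambda\mathcal N(D)=L_\lambda(D)-\lambda\,\mathbb E[|u^\parallel|^2;Y\in U]+O(\alpha).$$
The upper bound follows by taking $D=D_g$.

For the lower bound, apply Jensen's inequality and Lemma 9(b) with $f=g-\bar e$. On $U$,
$$c_2\,\mathbb E_yH(e-\bar e)\ge c_2H\big(c_1\sqrt\beta|u^\parallel|\big)-O(\alpha)\ge\frac{c_2c_1^2\beta}{2+c_1\sqrt{\beta\Lambda}}\,|u^\parallel|^2-O(\alpha).$$
The fraction is at least one when $\beta\ge K_*(1+\Lambda)$, for a constant $K_*$ depending only on $c_1$ and $c_2$. Eq. 17 then gives
$$L_\lambda(D)\ge J_\lambda^*+\mathbb E[|u^\parallel|^2;Y\in U]-O(\alpha),$$
which proves the lower bound.

By Prop. 2, $J_\lambda^*=J(0)=\log2$ at $\lambda=1-2w_{\min}$. This gives Eq. 9. For smaller $\lambda\ge0$ we have $J_\lambda^*<\log2$, so Eq. 9 with coefficient $\lambda$ fails as $\alpha\to0$. □

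### B.7 PROOF OF COROLLARY 5

Apply Thm. 3(a) and Lemma 9(c) at each $\sigma$. By continuity, the resulting bounds on $u(\cdot,\sigma)$ hold on all of $\mathcal T$. Since $\mathcal G$ is compact in the uniform norm, letting $\sigma\to0$ gives a profile $g$ with $u^\parallel(y,0)=0$ and $|u(y,0)|^2=g(\pi(y))$.

Put $x_\sigma=\pi(y_\sigma)$ and $z_\sigma=y_\sigma-x_\sigma$. By Lemma 8(b),
$$\dot y_\sigma=z_\sigma/\sigma-u/\sqrt\beta+O(\sigma).$$
Since $D\pi$ annihilates normal vectors, $\dot x_\sigma=O(|u^\parallel|+\sigma)=o(1)$. So $x_\sigma$ converges to some $x_0\in\mathcal M$, and
$$\frac{d}{d\sigma}\frac{z_\sigma}{\sigma}=\frac{-u(y_\sigma,\sigma)/\sqrt\beta+o(1)}{\sigma}.$$
Boundedness of $u$ gives $|z_\sigma|\lesssim\sigma\log(1/\sigma)$, so $y_\sigma\to x_0$. Hence $u(y_\sigma,\sigma)\to u(x_0,0)$. Integrating the last display gives
$$z_\sigma/\sigma=\big(u(x_0,0)/\sqrt\beta+o(1)\big)\log(1/\sigma).$$
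Taking norms completes the proof. □

### B.8 PROOF OF PROPOSITION 6

Write $o_P(1)$ for a term that tends to zero in probability, and take $g=r_{\max}-r$. Eq. 16 still holds, and $D_g$ has excess loss at most $2\mathbb E|e|=O(\alpha)$. So our sequence satisfies $\mathbb EH(e-e')\to0$.

Given $\xi$, the errors $e,e'$ are independent and identically distributed. Conditional Jensen gives $e-\mathbb E[e\mid\xi]=o_P(1)$. Equivalently, for some function $C_\sigma$,
$$R=r(X)-C_\sigma(\xi)+o_P(1). \tag{22}$$

*The score is bounded above with high probability.* Eq. 2 gives $R\le|W|^2$. Since $\pi(X+\sigma\xi)=X+\sigma\Pi_X\xi+O(\sigma^2|\xi|^2)$ for small $\sigma|\xi|$, we have $W=-\sqrt\beta\,\Pi_X\xi+o_P(1)$. Hence
$$\mathbb P\big(r(X)-C_\sigma(\xi)>\beta|\Pi_X\xi|^2+1\big)\to0.$$
For each $\xi$, the projection $\Pi_x\xi$ vanishes at a maximizer $x$ of $\langle\xi,\cdot\rangle$ on $\mathcal M$. So $P_0(\beta|\Pi_X\xi|^2\le1)$ is bounded below on bounded sets of $\xi$. As $X$ and $\xi$ are independent, $\mathbb P(-C_\sigma(\xi)>2-r_{\min})\to0$. By Eq. 22, $\mathbb P(R>\Lambda+3)\to0$.

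*The tangential update vanishes.* Fix $\delta>0$, and let $y\in U$ have $|u^\parallel(y)|\ge\delta$. Use Lemma 8(c) with $z=(\Lambda+2)/(\sqrt\beta\delta)$. Together with Lemma 9(a), it gives $\mathbb P_y(R>\Lambda+3)\ge c(z)-O(\alpha^2)$. Therefore $u^\parallel(Y)=o_P(1)$.

Lemma 9(a,c) and Eq. 22 now give $N_D(Y)=C_\sigma(\xi)-r(X)+o_P(1)$. The left side is nonnegative, and $P_0(r>r_{\max}-\delta)>0$ for every $\delta>0$. Independence gives $(r_{\max}-C_\sigma(\xi))_+=o_P(1)$. We may thus replace $C_\sigma$ by $\max(C_\sigma,r_{\max})$. □

### B.9 PROOF OF THEOREM 7

Write $D=D_0+\sigma^2b/(2\beta)$. Because $a$ is free, the augmented score has the form
$$\tilde a(Y)+\langle b(Y),X-D_0(Y)\rangle,$$
with arbitrary bounded $\tilde a$ and $b$. Let $e$ be this score minus $r(X)$. Eq. 16 for $\gamma=0$ gives
$$L_{\rm head}-J_0^*=\mathbb E\Psi(e-e')+\frac{\sigma^3}{4\beta}\,\mathbb E|b(Y)|^2.$$

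Let $b_0=(\nabla r)\circ\pi$ on $\mathcal T$ and $b_0=0$ elsewhere, where $\nabla r$ is the gradient along $\mathcal M$. Choose $\tilde a_0$ so that the score is $r(x)+\langle\nabla r(x),V\rangle$ on $\mathcal T$ and zero elsewhere. Its error is $O(|V|^2)$ on $\mathcal T$, and $\mathbb P(Y\notin\mathcal T)$ is exponentially small. Its $\Psi$ term is therefore $O(\sigma^4)$.

Comparing our near-minimizer with this pair gives
$$\mathbb E|b|^2\le\mathbb E|b_0|^2+o(1),\qquad\mathbb E|e-\bar e|\lesssim\sigma^{3/2}. \tag{23}$$
Given $Y=y\in\mathcal T$, the variable $e-\bar e$ is a constant plus
$$\langle b^\parallel-b_0,V\rangle+O\big((1+|b|)|V|^2\big).$$
The argument for Lemma 9(b) gives
$$\mathbb E_y|e-\bar e|\ge c\,\sigma|b^\parallel-b_0|-K\sigma^2(1+|b|).$$
By Eq. 23, $\mathbb E[|b^\parallel-b_0|;Y\in\mathcal T]\to0$. Since $b_0$ is bounded and tangent,
$$\mathbb E|b-b_0|^2=\mathbb E|b|^2-\mathbb E|b_0|^2-2\,\mathbb E\langle b-b_0,b_0\rangle\le o(1). \tag{24}$$

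Finally, put $f=\exp(r/(2\beta))$. Bayes' rule gives
$$D^\star(y)-D_0(y)=\frac{\operatorname{Cov}_y(X,f(X))}{\mathbb E_yf(X)}.$$
On $\mathcal T$, expand $f(X)=f(x)\big(1+\langle\nabla r(x),V\rangle/(2\beta)+O(|V|^2)\big)$. Lemma 8(a,b) yields
$$D^\star(y)-D_0(y)=\frac{\sigma^2}{2\beta}\,b_0(y)+O\big(\sigma^2(\sigma+d_{\mathcal M}(y))\big).$$
We have $\mathbb E\,d^2_{\mathcal M}(Y)\le d\sigma^2$, and both $D^\star$ and $D_0$ are bounded outside $\mathcal T$. Eq. 24 therefore gives $\mathbb E|D-D^\star|^2=o(\sigma^4)$. Since $|D^\star-\pi|\lesssim\sigma^2$ on $\mathcal T$, the NFD bound follows. □
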